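# ON THE LI–VUONG DECONVOLUTION ESTIMATOR WHEN CHARACTERISTIC FUNCTIONS HAVE ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Li–Vuong estimator for the repeated measurements model divides by an empirical characteristic function, and its theory assumes that the population counterpart has no zeros. We ask what the unmodified estimator does otherwise. Suppose that the densities are square integrable, fourth moments are finite, and common zeros of the latent and error characteristic functions have finite integer orders. Then both characteristic functions are estimated consistently if and only if their zeros form a null set and both orders are even at every common zero. Beyond finitely many such harmless zeros, of largest total order $M$, the rate is exactly $n^{-1/(2M)}$ and the estimator is not asymptotically linear. When only one of the two functions vanishes, we obtain under decay conditions an expansion at growing frequencies with an explicit drift. For a class of ordinary smooth models that includes uniform errors, it yields polynomial rates for the density estimators. When the leading drift is nonzero, no bandwidth improves the $L^2$ rate.

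## 1. Introduction

Li and Vuong (1998, hereafter LV) turned Kotlarski's (1967) identity into an estimator of the latent and error densities from two noisy measurements. Convergence rates for this estimator and its variants were improved by Bonhomme and Robin (2010), Comte and Kappus (2015), Kurisu and Otsu (2022a), and Chen and Zhang (2025), in speed or in generality. Kurisu and Otsu (2022b) studied its linearization and built confidence bands on the linear terms.

This theory requires characteristic functions without real zeros, which excludes the uniform, triangular and Epanechnikov densities. The requirement looks indispensable. The linear terms of Kurisu and Otsu (2022b) are integrals of the reciprocal of a characteristic function, and they diverge at its first zero. The estimator itself, however, survives, because the empirical characteristic function is a path in the complex plane that almost surely misses the origin. What does the LV estimator estimate beyond a zero, and what takes the place of its linearization?

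We give three answers, all under square integrability of the densities and finite fourth moments.

First, if common zeros have finite integer orders, we characterize consistency (Theorem 1). Any null set of zeros belonging to only one of the two characteristic functions is harmless. At a common zero the estimator is multiplied by a root of unity, which can be random, and which equals one exactly when both orders are even.

Second, beyond finitely many harmless zeros of finite order, we find the exact rate and limit law (Theorem 2). One simple zero keeps the $\sqrt n$ rate but already destroys asymptotic linearity.

Third, when only one characteristic function vanishes and decay conditions hold, the nonlinear contributions of the zeros add up to an explicit drift (Theorem 3). This gives rates for the density estimators with regularly spaced zeros (Theorem 4). For example, take uniform errors. The uniform error for a Laplace density is $O_p(n^{-1/7})$ up to logarithms, while the best rate for a gamma density of shape two is exactly $n^{-1/8}$. The two characteristic functions have the same modulus.

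We also show that regularizing the denominator as in Comte and Kappus (2015) causes inconsistency when the first zero is a simple zero of the latent characteristic function.

Earlier work treats zeros by other methods. For a known error law, Devroye (1989) proved consistency when the zero set is null, and Belomestny and Goldenshluger (2021) obtained rates. For repeated measurements, Evdokimov and White (2012) proved identification results that allow zeros, and Neumann (2007) gave a consistent minimum distance estimator without rates. Kato, Sasaki and Ura (2021) obtained confidence bands robust to zeros by inverting moment restrictions. Capitao-Miniconi, Gassiat and Lehéricy (2024) constructed a different estimator that leaves the error law essentially unrestricted. Closest to our question, Al-Ghattas *et al.* (2025) modified a Kotlarski-type algorithm for multi-reference alignment to accommodate vanishing Fourier transforms. We know of no earlier consistency result, limit law or rate for the LV estimator itself in the presence of zeros.

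Section 2 gives the asymptotic representations. Section 3 applies them to density estimation (Section 3.1) and regularization (Section 3.2). Appendix A contains the proofs.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$ and of the frequency, and $a\asymp b$ if also $b\lesssim a$. The $L^r(\mathbb R)$ norm is $\|\cdot\|_r$, and $E[T;\Omega]=E[T\,\mathbb I_\Omega]$. The empirical process is $\mathbb G_n(\xi)=n^{-1/2}\sum_{j=1}^n(\xi_j-E\xi)$, and $\mathbb G$ is its Gaussian limit.

## 2. Asymptotic representations

### 2.1. Setup and estimators

We observe $n$ independent copies of
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .$$

**Assumption M.** *$X,\epsilon_1,\epsilon_2$ are independent, and $\epsilon_1,\epsilon_2$ have the law of $\epsilon$. The densities $f_X,f_\epsilon$ exist and are square integrable, $E\epsilon=0$, and $EY_1^4<\infty$.*

This is the basic assumption of Kurisu and Otsu (2022b) with the nonvanishing condition deleted. Let $\varphi_X,\varphi_\epsilon$ be the characteristic functions, and put
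$$B(u)=Ee^{\mathrm iuY_2}=\varphi_X(u)\varphi_\epsilon(u),\qquad A(u)=E[\mathrm iY_1e^{\mathrm iuY_2}]=\varphi_X'(u)\varphi_\epsilon(u).$$
With $\hat A,\hat B$ the corresponding sample means, the LV estimators are
$$\hat\varphi_X(u)=\exp\int_0^u\frac{\hat A(v)}{\hat B(v)}dv,\qquad \hat\varphi_\epsilon=\frac{\hat B}{\hat\varphi_X},\qquad \hat f_X(t)=\frac1{2\pi}\int e^{-\mathrm iut}\hat\varphi_X(u)\varphi_K(hu)du,$$
and similarly for $\hat f_\epsilon$. By Lemma 1 in the appendix, they are almost surely well defined for $n\ge3$. By conjugate symmetry we need only consider $u\ge0$.

**Assumption K.** *$\varphi_K$ is real, even, bounded, supported in $[-1,1]$, and equal to one near zero.*

Let $Z=\{u>0:B(u)=0\}$. A point $z\in Z$ has *finite type* $(a,b)$, for integers $a,b\geq0$, if near $z$
$$\varphi_X(u)=(u-z)^ag_X(u),\qquad \varphi_\epsilon(u)=(u-z)^bg_\epsilon(u),$$
where $g_X,g_\epsilon$ are $C^2$ and nonzero. Its *order* is $m=a+b$. It is *regular* if $ab=0$ or if $a$ and $b$ are both even.

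To a zero of finite type we attach
$$g=g_Xg_\epsilon,\qquad p=\frac am,\qquad q=\frac{g_X'}{g_X}-p\frac{g'}g, \tag{1}$$
$$w_{n,z}=\frac{\mathbb G_n(e^{\mathrm izY_2})}{g(z)},\qquad V_{n,z}=\frac{\mathbb G_n(\{\mathrm iY_1-\mathrm ipY_2-q(z)\}e^{\mathrm izY_2})}{g(z)},$$
and $s_{n,z}=\operatorname{sgn}\operatorname{Im}w_{n,z}$. Dropping the index $n$ means replacing $\mathbb G_n$ by $\mathbb G$. Since $Y_2$ has a density, $\operatorname{Im}w_z$ is a nondegenerate normal variable. Thus $s_{n,z}$ is asymptotically a fair sign.

### 2.2. Consistency

**Assumption Z.** *Every common zero of $\varphi_X$ and $\varphi_\epsilon$ has finite type.*

This is vacuous when there are no common zeros. It holds by analyticity when $X$ and $\epsilon$ have exponential moments. Define
$$\zeta_{n,z}=\begin{cases}(-1)^a,&m\text{ even},\\ (-1)^a\exp(-\mathrm i\pi s_{n,z}a/m),&m\text{ odd},\end{cases}$$
and let $\Pi_n(u)$ be the product of $\zeta_{n,z}$ over the common zeros in $(0,u)$. For either sign, $\zeta_{n,z}=1$ if and only if $z$ is regular.

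**Theorem 1.** *[Characterization of consistency] Let Assumptions M and Z hold.*

**(i):** *If $Z$ is Lebesgue null, then for every $T<\infty$,*
$$\sup_{0\le u\le T}\Big\{|\hat\varphi_X(u)-\Pi_n(u)\varphi_X(u)|+|\hat\varphi_\epsilon(u)-\Pi_n(u)^{-1}\varphi_\epsilon(u)|\Big\}\xrightarrow{p}0 .$$

**(ii):** *$(\hat\varphi_X,\hat\varphi_\epsilon)$ converges in probability to $(\varphi_X,\varphi_\epsilon)$, uniformly on compact sets, if and only if $Z$ is Lebesgue null and $a,b$ are both even at every common zero.*

**Remark 1.** Let $X$ be uniform on $[-1,1]$ and $\epsilon$ uniform on $[-\theta,\theta]$. The LV estimator is consistent if and only if $\theta$ is irrational. For $\theta=1$, $\hat\varphi_X$ converges to $|\varphi_X|$. If $X$ is triangular and $\epsilon$ is uniform, a common zero has type $(2,1)$. It multiplies the estimator by $e^{2\pi\mathrm i/3}$ or $e^{-2\pi\mathrm i/3}$, each with limiting probability one half.

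**Remark 2.** Under Assumption K, Plancherel's theorem transfers these conclusions to densities. In the consistent case, $\hat f_X$ and $\hat f_\epsilon$ are $L^2$-consistent if $h\to0$ slowly enough. If $Z$ is null and some common zero is not regular, neither is $L^2$-consistent for any $h\to0$.

### 2.3. Fixed frequencies

For $w\notin\mathbb R$ let
$$J_1(w)=-\mathrm i\pi\operatorname{sgn}\operatorname{Im}w,\qquad J_m(w)=\int_{\mathbb R}\frac{dy}{y^m+w}\quad(m\ge2).$$
For instance, $J_2(w)=\pi/\sqrt w$ with the principal root.

**Theorem 2.** *[Nonlinear representation] Let Assumption M hold and fix $u>0$ outside $Z$. Suppose that $Z\cap(0,u)$ is nonempty and consists of regular zeros of finite type. Let $M$ be their largest order and $Z_M$ the set of those of order $M$. Then*
$$n^{\frac1{2M}}\Big(\frac{\hat\varphi_X(u)}{\varphi_X(u)}-1\Big)=\sum_{z\in Z_M}V_{n,z}J_M(w_{n,z})+\mathbb I\{M=1\}\,\mathbb G_n(\xi_u)+o_p(1), \tag{2}$$
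*where $\xi_u$, needed only for $M=1$, is the square integrable variable in (8). The right side converges in law to the same expression with $\mathbb G$ in place of $\mathbb G_n$, and this limit is almost surely nonzero. Moreover, there is no square integrable $\xi=\xi(Y_1,Y_2)$ such that*
$$\sqrt n\{\hat\varphi_X(u)-\varphi_X(u)\}=\mathbb G_n(\xi)+o_p(1).$$

### 2.4. Growing frequencies

For density estimation the number of zeros crossed grows with $n$. We now allow only one of the two characteristic functions to vanish, and impose no structure on its zeros.

**Assumption G.** *For $(P,Q)=(X,\epsilon_2)$ or for $(P,Q)=(\epsilon_2,X)$, the function $\varphi_P$ has no zeros, $\ell=\varphi_P'/\varphi_P$ is bounded, and $|\varphi_Q(u)|\lesssim(1+|u|)^{-1}$.*

Let $\Delta$ be the continuous logarithm of $\hat\varphi_P/\varphi_P$ with $\Delta(0)=0$. Put
$$d_k=\int_k^{k+1}\frac{dv}{1+\sqrt n|B(v)|},\qquad \Sigma_n(U)=\Big(\sum_{k=0}^{U-1}d_k^2\Big)^{1/2}.$$

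**Theorem 3.** *[Drift expansion] Under Assumptions M and G, there are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ such that, uniformly over integers $1\le U\le n^{1/5}$,*
$$E\Big[\sup_{0\le u\le U}\Big|\Delta(u)-\int_0^u\{\mathrm iE[P]-\ell(v)\}e^{-n|B(v)|^2}dv\Big|;\Omega_n\Big]\lesssim(\log n)^2\,\Sigma_n(U).$$

**Remark 3.** The contributions of different zeros add linearly in the drift, but only in quadrature in the remainder. The ratio $\hat A/\hat B$ is an instrumental variable estimator whose instrument $e^{\mathrm ivY_2}$ is weak near $Z$. Its bias factor $e^{-n|B|^2}$ is the one known for ratios of complex normal variables in frequency response estimation (see Guillaume, Kollár and Pintelon, 1996). The use of Gaussian couplings for the LV estimator goes back to Kurisu and Otsu (2022b). Here we apply them to the ratio itself.

## 3. Applications

### 3.1. Convergence rates of density estimators

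**Assumption OZ.** *Let $\beta_x,\beta_\epsilon\ge1$ be exponents attached to $X$ and $\epsilon$. For one of the two choices of $(P,Q)$, some integer $m\ge1$ and some $x_0\in\mathbb R$, it holds for $u\ge0$ that*
$$|\varphi_P(u)|\asymp(1+u)^{-\beta_P},\qquad|\ell(u)-\mathrm ix_0|\lesssim(1+u)^{-1/2},$$
$$|\varphi_Q(u)|\asymp(1+u)^{-\beta_Q}\{1\wedge\operatorname{dist}(u,Z)\}^m .$$
*The set $Z$ is an infinite sequence whose gaps are bounded and bounded away from zero.*

The conditions on $P$ hold for Laplace laws and for gamma laws of shape at least one, with $x_0$ the singular point of the density. The pair $(\beta_Q,m)$ equals $(1,1)$ for uniform, $(2,1)$ for Epanechnikov, and $(2,2)$ for triangular $Q$. Put
$$\beta=\beta_x+\beta_\epsilon,\qquad\gamma=E[P]-x_0 .$$

**Theorem 4.** *[Rates with infinitely many zeros] Let Assumptions M, K and OZ hold. Let $r\in\{2,\infty\}$, and suppose that $\alpha=\beta_x-1+1/r>0$ and $\beta_x<1+\beta/m$.*

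**(i):** *If $\gamma\ne0$ and $h\asymp n^{-1/(2\beta+2m)}$, then*
$$\|\hat f_X-f_X\|_r=O_p\big(n^{-\alpha/(2\beta+2m)}\big).$$

**(ii):** *Let $\gamma\neq0$. If $r=\infty$, assume also that $f_X$ lies in the Besov space $B^{\beta_x}_{1,\infty}$. Then for some $c>0$,*
$$\Pr\Big\{\inf_{h>0}\|\hat f_X-f_X\|_r\ge c\,n^{-\alpha/(2\beta+2m)}\Big\}\to1 .$$

**(iii):** *If $\gamma=0$ and $h\asymp\{n/(\log n)^{6m}\}^{-1/(2\beta+m)}$, then*
$$\|\hat f_X-f_X\|_r=O_p\big(\{n/(\log n)^{6m}\}^{-\alpha/(2\beta+m)}\big).$$

*The same statements hold for $\hat f_\epsilon$, with $(f_\epsilon,\beta_\epsilon)$ in place of $(f_X,\beta_x)$.*

**Remark 4.** The restriction $\beta_x<1+\beta/m$ is automatic for $m=1$. For $m=1$ and $r=\infty$, the exponent in (iii) is $(\beta_x-1)/(2\beta+1)$. This is the exponent that Kurisu and Otsu (2022b, Corollary 1(i)) give when there are no zeros. If $\gamma\ne0$, the denominator becomes $2\beta+2$, and no bandwidth avoids the loss, even one chosen from the data.

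The example in the introduction compares $f_X(x)=e^{-|x|}/2$, for which $\gamma=0$, with $f_X(x)=xe^{-x}\mathbb I\{x>0\}$, for which $\gamma=2$. Both have $|\varphi_X(u)|=(1+u^2)^{-1}$. The Besov condition holds because $f_X''$ is a finite measure.

**Remark 5.** Part (ii) concerns the LV estimator and is not a minimax bound. Part (iii) is an upper bound only. All our results are for a fixed data distribution and exactly evaluated integrals.

### 3.2. Regularized denominators

For the model without zeros, Comte and Kappus (2015) replace the denominator $\hat B$ by $\hat B/(\sqrt n|\hat B|\wedge1)$ and project the resulting estimate onto the unit disc. Denote their estimator by $\check\varphi_X$.

**Proposition 1.** *Let Assumption M hold, and suppose that the only point of $Z$ in $(0,u]$ is a zero $z<u$ of type $(1,0)$. With $\nu=\operatorname{Im}w_z$,*
$$\check\varphi_X(u)\xrightarrow{d}\varphi_X(u)e^{\mathrm i\Theta},\qquad\Theta=\int_{\mathbb R}\Big(1-|g(z)|\sqrt{y^2+\nu^2}\Big)_+\frac{\nu\,dy}{y^2+\nu^2},$$
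*and $\Pr\{0<|\Theta|<\pi\}>0$. Hence $\check\varphi_X(u)$ is inconsistent, whereas $\hat\varphi_X(u)$ is $\sqrt n$-consistent.*

The large values of $1/\hat B$ near $z$ are what change the sign of the LV estimator there. Damping them removes part of that rotation.

## Appendix A. Proofs

**Notation.** Let $L=\log n$, and
$$N_n(v)=\mathbb G_n(e^{\mathrm ivY_2}),\qquad S_n=\sqrt n\hat B=\sqrt nB+N_n,\qquad\lambda=\sqrt n|B|,\qquad\omega=\frac1{1+\lambda}.$$
Let $\iota_\kappa(s)=\bar s/(|s|\vee\kappa)^2$. This function equals $1/s$ for $|s|\ge\kappa$, is bounded by $\kappa^{-1}$, and has Lipschitz constant $\kappa^{-2}$. We use two published results.

**(F1)** (Stein–Tomas theorem; Stein, 1993, Chapter IX.) If a measure on the unit circle has density $\rho$, its Fourier transform has $L^6(\mathbb R^2)$ norm at most $C\|\rho\|_{L^2}$.

**(F2)** (Bonis, 2020, Theorem 1.) If $\xi\in\mathbb R^d$ has identity covariance and a finite fourth moment, then $\mathbb G_n(\xi)$ can be coupled with a standard normal $G$ so that $E|\mathbb G_n(\xi)-G|^2\le C/n$. The constant depends only on $d$ and a bound on the fourth moment.

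### A.1. Preliminary lemmas

**Lemma 1.** *Let Assumption M hold.*

**(i):** *For $n\ge3$, $\hat B$ almost surely has no real zero.*

**(ii):** *For each $v_0>0$, $S_n(v)$ has a density on $\mathbb C$ that is bounded uniformly in $n\ge6$ and $v\ge v_0$.*

**(iii):** *There are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ such that $E[|S_n(v)|^{-4/3};\Omega_n]\lesssim\omega(v)^{4/3}$ for all $v\ge0$ and $n\geq 6$.*

*Proof.* (i) The map $\theta\mapsto\sum_je^{\mathrm i\theta_j}$ on $\mathbb R^n$ has rank two unless all $\theta_j-\theta_1\in\pi\mathbb Z$. Its zero set therefore lies in the union of an $(n-2)$-dimensional manifold and countably many lines. The set of all scalar multiples of such points is null, and the sample of $Y_2$ has a density.

(ii) The density $f=f_X*f_\epsilon$ is bounded. The density of $vY_2$ modulo $2\pi$ is $\rho_v(\theta)=v^{-1}\sum_kf(y_k)$, where $y_k=(\theta+2\pi k)/v$. For $v\ge v_0$ we have $v^{-1}\sum_k(1+y_k^2)^{-1}\lesssim1$. By the Cauchy–Schwarz inequality,
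$$\int_0^{2\pi}\rho_v^2\lesssim\int(1+y^2)f(y)^2dy<\infty .$$
Let $\chi_v$ be the characteristic function of $e^{\mathrm ivY_2}\in\mathbb R^2$. By (F1), $\int|\chi_v|^6\lesssim1$.

For $t\ne0$ and suitable $\theta_0,\phi$,
$$1-|\chi_v(t)|=\int_0^{2\pi}\{1-\cos(|t|\cos(\theta-\theta_0)-\phi)\}\rho_v(\theta)d\theta .$$
The $x\in[-1,1]$ with $\operatorname{dist}(|t|x-\phi,2\pi\mathbb Z)\le\delta(|t|\wedge1)$ form a set of measure $O(\delta)$. Its preimage under the cosine has measure $O(\delta^{1/2})$, hence $\rho_v$-mass $O(\delta^{1/4})$. Fixing $\delta$ small gives $1-|\chi_v(t)|\ge c(|t|\wedge1)^2$. By Fourier inversion, the density of $S_n(v)$ is at most
$$n\int|\chi_v|^n\le n\int_{|t|\le1}e^{-cn|t|^2}dt+ne^{-c(n-6)}\int|\chi_v|^6\lesssim1 .$$

(iii) Choose $v_0$ with $|B|\ge1/2$ on $[0,v_0]$, and let $\Omega_n=\{\inf_{[0,v_0]}|\hat B|\ge1/4\}$. This handles $v\le v_0$. For $v\ge v_0$, part (ii) gives $E|S_n|^{-3/2}\lesssim1$, which suffices if $\lambda\le1$. If $\lambda>1$, the inequalities of Hölder and Hoeffding give
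$$E|S_n|^{-4/3}\lesssim\lambda^{-4/3}+\Pr\{|N_n|>\lambda/2\}^{1/9}\lesssim\lambda^{-4/3}.\qquad\square$$

We next factor the estimator on intervals $I=[t_0,t_1]$ of three kinds:

- **(I1)** $\varphi_X$ has no zero in $I$. Set $p=0$ and $q=\varphi_X'/\varphi_X$.
- **(I2)** $\varphi_\epsilon$ has no zero in $I$. Set $p=1$ and $q=-\varphi_\epsilon'/\varphi_\epsilon$.
- **(I3)** $I=[z-\eta,z+\eta]$ is a small interval around a zero of finite type. Take $p,q$ from (1).

In each case $q\in C^1(I)$ and $A=pB'+qB$ on $I$. For (I1), this is the moment restriction of Kato, Sasaki and Ura (2021). Hence
$$W_n(v):=\sqrt n(\hat A-p\hat B'-q\hat B)(v)=\mathbb G_n(\{\mathrm iY_1-\mathrm ipY_2-q(v)\}e^{\mathrm ivY_2}).$$
For $u\in I$ we obtain the exact identity
$$\hat\varphi_X(u)=\hat\varphi_X(t_0)T_n(u)e^{R_n(u)}, \tag{3}$$
where
$$T_n(u)=\exp\int_{t_0}^u\Big(p\frac{\hat B'}{\hat B}+q\Big),\qquad R_n(u)=\int_{t_0}^u\frac{W_n}{S_n}.$$
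The same identity holds for $\hat\varphi_\epsilon$ with $(1-p,-q,-W_n)$ in place of $(p,q,W_n)$.

Since $E|W_n(v)|^4\lesssim1$, Lemma 1(iii) and Hölder's inequality give
$$E[|W_n(v)/S_n(v)|;\Omega_n]\lesssim\omega(v). \tag{4}$$
Moreover, $W_n,N_n$ and their first derivatives have bounded second moments on $I$. By Sobolev embedding, the $C^{1/2}(I)$ norms of $W_n$ and $N_n$ are $O_p(1)$. Thus $(W_n,N_n)$ converges weakly in $C(I)^2$ to a Gaussian pair $(W,N)$.

**Lemma 2.** *On an interval of kind (I3), put $\tau=n^{-1/2}$, $x=v-z$, $w_n=N_n/g$ and $\varrho_n=n^{-1/(4m)}$. Then*
$$\sup_{v\in I}\frac{|x|^m+\tau}{|x^m+\tau w_n(v)|}=O_p(1), \tag{5}$$
*and the same holds with $w_n(z)$ in place of $w_n(v)$. With probability tending to one, for all $u\in I$ with $|u-z|\ge\varrho_n$,*
$$T_n(u)=\zeta_{n,z}^{\mathbb I\{u>z\}}\frac{\varphi_X(u)}{\varphi_X(t_0)}\exp\Big\{p\big[\operatorname{Log}(\hat B/B)\big]_{t_0}^u\Big\}. \tag{6}$$
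*Here $\operatorname{Log}$ is the principal logarithm, and $\hat B(u)/B(u)\xrightarrow p1$ uniformly over these $u$.*

*Proof.* We have $\hat B/g=x^m+\tau w_n(v)$. Uniformly on $|x|\ge\varrho_n$, $\tau w_n(v)/x^m=o_p(1)$. Uniformly on $|x|\le\varrho_n$, $w_n(v)=w_{n,z}+o_p(1)$. Also $1/\operatorname{Im}w_{n,z}=O_p(1)$. Consequently, with probability tending to one, $\operatorname{Im}w_n(v)$ has sign $s_{n,z}$ on $|x|\le\varrho_n$, and
$$|x^m+\tau w_n(v)|\ge\tau\big(1\wedge\tfrac12|\operatorname{Im}w_{n,z}|\big)\quad\text{on }I.$$
Together with $|x|^m\le|x^m+\tau w_n|+\tau\sup_I|w_n|$, this proves (5). The argument also applies to the constant $w_n(z)$.

The same facts show that, with probability tending to one, $\hat B/g$ avoids the ray $-\mathrm is_{n,z}[0,\infty)$. Use the logarithm cut along this ray. It assigns argument $0$ to positive numbers and $\pi s_{n,z}$ to negative numbers. Then
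$$\int_{t_0}^u\Big(\frac{\hat B'}{\hat B}-\frac{g'}g\Big)=m\log\frac{|u-z|}\eta-\mathrm i\pi s_{n,z}\mathbb I\{m\text{ odd},\,u>z\}+\big[\operatorname{Log}(\hat B/B)\big]_{t_0}^u .$$
Multiply by $p$ and use $pg'/g+q=g_X'/g_X$. Formula (6) follows because
$$\frac{\varphi_X(u)}{\varphi_X(t_0)}=(-1)^{a\mathbb I\{u>z\}}\Big(\frac{|u-z|}\eta\Big)^a\frac{g_X(u)}{g_X(t_0)}.\qquad\square$$

### A.2. Proof of Theorem 1

*Proof of (i).* Enlarge $T$ so that $T\notin Z$. Common zeros are isolated and form a closed set, so finitely many lie in $[0,T]$. Surround them by disjoint intervals of kind (I3). On the rest of $[0,T]$, $|\varphi_X|\vee|\varphi_\epsilon|$ is bounded below. We can therefore divide the rest into finitely many intervals of kinds (I1) and (I2), with endpoints outside the null set $Z$.

On each interval, (4) and dominated convergence give
$$E[\sup_I|R_n|;\Omega_n]\lesssim\int_I\omega\to0 .$$
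For (I1), $T_n(u)=\varphi_X(u)/\varphi_X(t_0)$. For (I2),
$$T_n(u)=\frac{\hat B(u)\varphi_\epsilon(t_0)}{\hat B(t_0)\varphi_\epsilon(u)},$$
which converges uniformly in probability to the same ratio. For (I3), use (6) when $|u-z|\ge\varrho_n$. When $|u-z|<\varrho_n$, both $\varphi_X(u)$ and $|T_n(u)|\lesssim|\hat B(u)/\hat B(t_0)|^p$ tend to zero uniformly, since $a\ge1$.

Multiplying (3) over consecutive intervals proves the claim for $\hat\varphi_X$. The argument for $\hat\varphi_\epsilon$ exchanges $a$ and $b$, which turns $\zeta_{n,z}$ into its inverse.

*Proof of (ii).* If $Z$ is null, the equivalence follows from (i). For necessity, evaluate just to the right of the first irregular common zero.

Suppose that $Z$ has positive measure and that the pair is consistent. Common zeros are countable, so some $I\subset(0,\infty)$ of kind (I1) or (I2) meets $Z$ in positive measure. Apply (3) to the characteristic function that has no zero in $I$. Consistency gives $\sup_I|e^{\pm R_n}-1|\xrightarrow p0$. Since $R_n$ is continuous and $R_n(t_0)=0$, it follows that $\sup_I|R_n|\xrightarrow p0$.

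By (4), the contribution of $I\setminus Z$ to $R_n$ is negligible. On $Z$ we have $S_n=N_n$. Hence, for every $u\in I$,
$$\int_{Z\cap[t_0,u]}W_n/N_n\xrightarrow p0. \tag{7}$$

For $v\in Z\cap I$, Lemma 1(ii) and Hölder's inequality give
$$E|W_n/N_n-W_n\iota_\kappa(N_n)|\lesssim E[|N_n|^{-4/3};|N_n|<\kappa]^{3/4}\lesssim\kappa^{1/2}.$$
The same bound holds for $(W,N)$, since the density bound passes to the weak limit. Apply the continuous mapping theorem for fixed $\kappa$, and then let $\kappa\to0$. The integral in (7) thus converges in law to $\int_{Z\cap[t_0,u]}W/N$.

This limit vanishes almost surely for every rational $u\in I$. Hence, almost surely, $W=0$ almost everywhere on $Z\cap I$. But $E|W(v)|^2\ge E\epsilon^2>0$, because $\epsilon_1e^{\mathrm ivY_2}$ is uncorrelated with every square integrable function of $(X,\epsilon_2)$. This is a contradiction. $\square$

### A.3. Proof of Theorem 2

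**Step 1: Expansion.** Divide $[0,u]$ into intervals of kind (I3) around its finitely many zeros and intervals of kind (I1) disjoint from $Z$. Put $\tau=n^{-1/2}$. By (3), (6) and regularity, each interval contributes to $\hat\varphi_X(u)/\varphi_X(u)$ the factor
$$\exp\big\{\tau p[N_n/B]_{t_0}^{t_1}+R_n(t_1)+O_p(\tau^2)\big\}.$$
On an interval without zeros, $R_n(t_1)=\tau\int_IW_n/B+O_p(\tau^2)$. Around a zero, put $V_n=W_n/g$, so that
$$R_n(t_1)=\tau\int_{-\eta}^{\eta}\frac{V_n(z+x)}{x^m+\tau w_n(z+x)}dx .$$

Suppose $m\ge2$. Substitute $x=\tau^{1/m}y$ and freeze $V_n,w_n$ at $z$. By (5) and the $C^{1/2}$ bounds, the resulting error in $\tau^{-1/m}R_n(t_1)$ is
$$O_p\Big(\tau^{1/(2m)}\int_{\mathbb R}\frac{|y|^{1/2}}{1+|y|^m}dy\Big)=o_p(1).$$
Extending the integral to $\mathbb R$ gives $R_n(t_1)=\tau^{1/m}\{V_{n,z}J_m(w_{n,z})+o_p(1)\}$.

Suppose $m=1$. Split the numerator as $V_n(z)+\{V_n(z+x)-V_n(z)\}$. In the first part replace the denominator by $x+\tau w_n(z)$, and in the second part replace it by $x$. By (5), the total error in $\tau^{-1}R_n(t_1)$ is
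$$O_p\Big(\int_{-\eta}^\eta\Big\{\frac{\tau|x|^{1/2}}{(|x|+\tau)^2}+\frac{\tau|x|^{-1/2}}{|x|+\tau}\Big\}dx\Big)=O_p(\tau^{1/2}).$$
Therefore
$$\tau^{-1}R_n(t_1)=V_{n,z}J_1(w_{n,z})+\mathrm{p.v.}\!\int_IW_n/B+o_p(1).$$

Adding the contributions proves (2), where for $M=1$
$$\xi_u=\sum_I\Big\{p\Big[\frac{e^{\mathrm ivY_2}}{B(v)}\Big]_{t_0}^{t_1}+\mathrm{p.v.}\!\int_I\frac{\{\mathrm iY_1-\mathrm ipY_2-q(v)\}e^{\mathrm ivY_2}}{B(v)}dv\Big\}. \tag{8}$$
The mean value theorem gives $|\xi_u|\lesssim1+Y_1^2+Y_2^2$ and justifies exchanging $\mathbb G_n$ with the principal values. Convergence in law follows because $J_M$ is continuous off the real line.

**Step 2: Nondegeneracy.** Every function to which $\mathbb G$ is applied in the limit has the form $\epsilon_1\phi_1(Y_2)+\phi_2(X,\epsilon_2)$. The Gaussian variables generated by the two kinds of terms are independent, and the $w_z$ involve only the second kind. Conditionally on the variables of the second kind, the limit is Gaussian with variance $E\epsilon^2\int|\Phi|^2f_{Y_2}$, where
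$$\Phi(y)=\sum_{z\in Z_M}\frac{J_M(w_z)}{g(z)}e^{\mathrm izy}+\mathbb I\{M=1\}\,\mathrm{p.v.}\!\int_0^u\frac{e^{\mathrm ivy}}{B(v)}dv .$$

For $M\geq2$, scaling and analyticity show that $J_M(w)$ is a constant multiple of $w^{1/M-1}$ in each open half-plane. The constant is nonzero because $\operatorname{Im}J_M(w)\ne0$. Thus $\Phi$ is the Fourier transform of a nonzero compactly supported distribution. It is entire and nonzero almost everywhere, so the conditional variance is positive. Hence the limit is almost surely nonzero. The same argument applies to $\sum_zV_zJ_M(w_z)$ alone.

**Step 3: Failure of linearity.** For $M\ge2$, Step 2 shows that the $\sqrt n$-scaled error is not tight. For $M=1$, a linear representation would imply
$$-\mathrm i\pi\sum_zs_zV_z=\mathbb G(\xi')\quad\text{almost surely}$$
for some square integrable $\xi'$. Under the law-preserving map $\mathbb G\mapsto-\mathbb G$, the left side is unchanged and the right side changes sign. Both sides then vanish almost surely, which contradicts Step 2. $\square$

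### A.4. Proof of Theorem 3

Let $D=Y_1$ if $P=X$, and $D=Y_2-Y_1$ if $P=\epsilon_2$. In both cases $E[D\mid P]=P$, and $(D,P)$ is independent of $Q$. Put
$$\Xi_v=(\mathrm i(D-E[P])e^{\mathrm ivY_2},\,e^{\mathrm ivY_2})\in\mathbb C^2,\qquad(H_n,N_n)(v)=\mathbb G_n(\Xi_v),$$
and $c_v=\mathrm iE[P]-\ell(v)$, which is bounded. By (3),
$$\Delta(u)=\int_0^u\frac{H_n(v)+c_vN_n(v)}{S_n(v)}dv .$$

Let $v_1$ be a large fixed integer. The argument for (4) and the bound $e^{-\lambda^2}\lesssim\omega$ show that frequencies below $v_1\wedge U$ contribute $O(\Sigma_n(U))$. We therefore work on $[v_1,U]$, and we fix $\kappa=n^{-1/8}$. Note that
$$\kappa\int_0^U\omega\le\kappa\sqrt U\,\Sigma_n(U)\le\Sigma_n(U). \tag{9}$$

**Step 1: Truncation.** With probability tending to one,
$$\sup_{0\le v\le n^{1/5}}|\mathbb G_n(\Xi_v)|\le L .$$
Indeed, truncating $|D-E[P]|$ at $n^{1/4}$ changes no observation with probability tending to one, and changes the means by $O(n^{-3/4})$. Bernstein's inequality then bounds the probability of exceeding $L/2$ at a given $v$ by $Ce^{-cL^2}$. A grid of mesh $1/n$ suffices, because the derivative of the process is uniformly $O_p(\sqrt n)$. Intersect the event $\Omega_n$ of Lemma 1 with this event.

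Let $x^*$ be the projection of $x\in\mathbb C^2$ onto the ball of radius $L$. Define
$$F_v(x)=(x_1^*+c_vx_2^*)\,\iota_\kappa(\sqrt nB(v)+x_2^*).$$
Its Lipschitz constant is always $O(L\kappa^{-2})$, and it is $O(\omega)$ when $\lambda>2L$. Hence
$$\operatorname{Lip}(F_v)\lesssim L^2\kappa^{-2}\omega(v). \tag{10}$$

On $\Omega_n$, the integrand of $\Delta$ differs from $F_v(\mathbb G_n\Xi_v)$ by at most
$$CL|S_n|^{-1}\mathbb I\{|S_n|<\kappa,\ \lambda\le L+1\}.$$
By Lemma 1(ii), this has expectation $O(L^2\kappa\omega)$. By (9), we may replace the integrand by $F_v(\mathbb G_n\Xi_v)$.

**Step 2: Gaussian bounds.** Independence of $Q$ and $(D,P)$ gives
$$|E[D^je^{\mathrm itY_2}]|\lesssim(1+|t|)^{-1},\qquad j=0,1,2 .$$
The real covariance matrix of $\Xi_v$ is therefore $\Gamma_\infty+O(1/v)$, where
$$\Gamma_\infty=\tfrac12\operatorname{diag}(\operatorname{Var}D,\operatorname{Var}D,1,1).$$
Likewise, the cross-covariance of $\Xi_u$ and $\Xi_v$ is $O(1/|u-v|)$. For large $v_1$, the covariances of $\Xi_v$, and of $(\Xi_u,\Xi_v)$ when $|u-v|\ge v_1$, have eigenvalues bounded above and away from zero.

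Put $G_v=\mathbb G(\Xi_v)$, and let $G_\infty$ be centered normal with covariance $\Gamma_\infty$. Both have densities bounded by $Ce^{-c|x|^2}$. For $G$ equal to either,
$$E|F_v(G)|^2\lesssim\int_{\mathbb C}\frac{e^{-c|x|^2}dx}{(|\sqrt nB(v)+x|\vee\kappa)^2}+\kappa^{-2}e^{-cL^2}\lesssim L\omega(v)^2. \tag{11}$$
To see the last inequality, split the integral at $|\sqrt nB+x|=(1+\lambda)/4$. The outer part is $O(\omega^2)$ and the inner part is $O(Le^{-c'\lambda^2})$. The term $\kappa^{-2}e^{-cL^2}$ is negligible since $\omega\geq(1+\sqrt n)^{-1}$.

The chi-square divergence of $N(0,\Gamma')$ from $N(0,\Gamma)$ equals $\det(\mathrm{Id}-\Lambda^2)^{-1/2}-1$ when $\Lambda=\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-\mathrm{Id}$ has norm below one. For well-conditioned $\Gamma$ and nearby $\Gamma'$, it follows that
$$|E_{\Gamma'}\Psi-E_\Gamma\Psi|\lesssim\|\Gamma'-\Gamma\|\,(E_\Gamma|\Psi|^2)^{1/2}. \tag{12}$$

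**Step 3: The drift.** The components $(H,N)$ of $G_\infty$ are independent and rotation invariant, with $E|N|^2=1$. By Cauchy's formula, the average of $x/(y+x)$ over the circle $|x|=t\neq|y|$ is $\mathbb I\{t>|y|\}$. Therefore
$$E\frac{H+c_vN}{\sqrt nB(v)+N}=c_v\Pr\{|N|>\lambda(v)\}=c_ve^{-\lambda(v)^2}.$$
Replacing this ratio by $F_v(G_\infty)$ changes its mean by $O(\kappa e^{-c\lambda^2}+\kappa^{-1}e^{-cL^2})=O(\kappa\omega)$. With $\mu_v=EF_v(G_v)$, (11) and (12) give
$$|\mu_v-c_ve^{-\lambda(v)^2}|\lesssim(\kappa+L^{1/2}/v)\,\omega(v).$$
By (9) and the Cauchy–Schwarz inequality, the integral of the right side over $[v_1,U]$ is $O(L^{1/2}\Sigma_n(U))$.

**Step 4: Decorrelation.** Put $\tilde F_v=F_v(\mathbb G_n\Xi_v)-\mu_v$. Apply (F2) after standardization. By (10), the coupling changes $F_v$ by $O(L^2n^{-1/4}\omega(v))$ in $L^2(\Pr)$. Together with (11), this gives $E|\tilde F_v|^2\lesssim L\omega(v)^2$.

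For $|u-v|\ge v_1$, use (12) to compare the law of $(G_u,G_v)$ with the product of its marginals. This gives
$$\big|E[\{F_u(G_u)-\mu_u\}\overline{\{F_v(G_v)-\mu_v\}}]\big|\lesssim\frac{L\,\omega(u)\omega(v)}{|u-v|}.$$
By (F2) for $(\Xi_u,\Xi_v)$, passing to $\tilde F_u,\tilde F_v$ costs $O(L^{5/2}n^{-1/4}\omega(u)\omega(v))$. Since $U\le n^{1/5}$, we conclude that
$$\big|E[\tilde F_u\overline{\tilde F_v}]\big|\lesssim\frac{L\,\omega(u)\omega(v)}{1+|u-v|},\qquad u,v\in[v_1,U]. \tag{13}$$
For $|u-v|<v_1$, (13) follows from the Cauchy–Schwarz inequality.

**Step 5: The supremum.** Let $\eta_k=\int_k^{k+1}\tilde F_vdv$. For every interval $J$ of integers in $[v_1,U)$, (13) gives
$$E\Big|\sum_{k\in J}\eta_k\Big|^2\lesssim L\sum_{j,k\in J}\frac{d_jd_k}{1+|j-k|}\lesssim L^2\sum_{k\in J}d_k^2 .$$
We finish with the Rademacher–Menshov argument. Each partial sum consists of $O(L)$ dyadic blocks, and each index lies in $O(L)$ such blocks. Hence
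$$E\max_k\Big|\sum_{j=v_1}^k\eta_j\Big|^2\lesssim L^4\Sigma_n(U)^2 .$$
Finally, Minkowski's inequality gives $\sum_kE(\int_k^{k+1}|\tilde F_v|dv)^2\lesssim L\Sigma_n(U)^2$, which controls the incomplete unit interval. Combining this with Steps 1 and 3 proves the theorem. $\square$

### A.5. Proof of Theorem 4

**Step 1: Size of the drift.** Assumption OZ implies Assumption G. Put $\tau_k=n^{-1/2}(1+k)^\beta$ and $\theta_n(u)=\int_0^ue^{-\lambda^2}$. On $[k,k+1]$ we have $\lambda(v)\asymp\{1\wedge\operatorname{dist}(v,Z)\}^m/\tau_k$. Since the zeros are separated, for $\tau_k\le1$,
$$\theta_n(k+1)-\theta_n(k)\lesssim\tau_k^{1/m},\qquad d_k\lesssim L\tau_k^{1/m}. \tag{14}$$

Conversely, for large $u$ the interval $[u/2,u-1]$ contains $\asymp u$ zeros. Around each of them, $\lambda\lesssim1$ on an interval of length $\asymp(n^{-1/2}u^\beta)^{1/m}$. Hence, for some constant $u_*$,
$$\theta_n(u)\asymp n^{-\frac1{2m}}u^{1+\frac\beta m},\qquad u_*\le u\le n^{\frac1{2\beta+m}}, \tag{15}$$
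and the upper bound also holds for $1\le u\le u_*$.

Note that $2\beta+m\ge5$ and $\mathrm iE[P]-\ell(v)=\mathrm i\gamma+O((1+v)^{-1/2})$. Theorem 3 and (14) therefore give, for integers $1\le U\le n^{1/(2\beta+m)}$,
$$E\Big[\sup_{0\le u\le U}|\Delta(u)-\mathrm i\gamma\theta_n(u)|;\Omega_n\Big]\lesssim L^3n^{-\frac1{2m}}U^{\frac12+\frac\beta m}. \tag{16}$$
We also have the exact identities
$$\hat\varphi_P=\varphi_Pe^\Delta,\qquad\hat\varphi_Q=e^{-\Delta}\Big(\varphi_Q+\frac{N_n}{\sqrt n\,\varphi_P}\Big). \tag{17}$$
We treat $X=P$ and $X=Q$ together, so the argument also covers $\hat f_\epsilon$. Let $r'\in\{2,1\}$ be conjugate to $r$. Then $\alpha=\beta_x-1/r'$.

**Step 2: Proof of (i) and (iii).** For the stated bandwidths, (15) and (16) yield
$$E\Big[\sup_{0\le u\le U}|\Delta(u)|;\Omega_n\Big]\lesssim(hU)^{\frac12+\frac\beta m}$$
for integers $1\le U\le2/h$. In particular $\sup_{[0,1/h]}|\Delta|=O_p(1)$, so $|e^{\pm\Delta}-1|\le O_p(1)|\Delta|$ uniformly on $[0,1/h]$. A dyadic decomposition gives
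$$E\big[\|\varphi_X\Delta\|_{L^{r'}[0,1/h]};\Omega_n\big]\lesssim\sum_{1\le2^j\le2/h}2^{-j\alpha}(h2^j)^{\frac12+\frac\beta m}\lesssim h^\alpha,$$
because $\alpha\le\beta_x-1/2<1/2+\beta/m$.

If $X=Q$, the additional term in (17) has $L^{r'}[0,1/h]$ norm $O_p(n^{-1/2}h^{-\beta}h^\alpha)=o_p(h^\alpha)$. Assumption K gives $\|\varphi_X\{1-\varphi_K(h\,\cdot)\}\|_{r'}\lesssim h^\alpha$. Both claims follow, since Fourier inversion is bounded from $L^{r'}$ to $L^r$.

**Step 3: Proof of (ii).** Let $U=n^{1/(2\beta+2m)}$. By (15) and continuity, there is $u_n\asymp U$ with $|\gamma|\theta_n(u_n)=\pi/2$. By (14),
$$|\theta_n(u)-\theta_n(u_n)|\lesssim(1+|u-u_n|)/U,\qquad0\le u\le2u_n .$$
Hence, for a small fixed $\delta$ and large $n$, we have $\|\varphi_K\|_\infty|\cos\gamma\theta_n|\le1/2$ on
$$I_n=[u_n-\delta U,u_n+\delta U]\subset[u_n/2,2u_n].$$
By (16), $\sup_{I_n}|\Delta-\mathrm i\gamma\theta_n|=O_p(L^3U^{-1/2})$. Then (17) gives
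$$\int_{I_n}|\hat\varphi_X-\varphi_Xe^{\pm\mathrm i\gamma\theta_n}|=o_p(U^{1-\beta_x}),$$
with the plus sign if $X=P$ and the minus sign otherwise.

Take a smooth $\chi\ge0$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\chi_n(u)=\chi((u-u_n)/(\delta U))$, and let $k_n$ be its inverse Fourier transform. Since $\varphi_K$ is real, simultaneously for all $h>0$,
$$\operatorname{Re}\int\{\varphi_X-\hat\varphi_X\varphi_K(h\,\cdot)\}\bar\varphi_X\chi_n\ge\frac12\int|\varphi_X|^2\chi_n-o_p(U^{1-2\beta_x}).$$
By Assumption OZ, $\int|\varphi_X|^2\chi_n\asymp U^{1-2\beta_x}$. By Parseval's identity, the left side is at most $2\pi\|\hat f_X-f_X\|_r\|f_X*k_n\|_{r'}$.

For $r=2$, Plancherel's theorem gives $\|f_X*k_n\|_2\lesssim U^{1/2-\beta_x}$. For $r=\infty$, note that $\|k_n\|_1$ is constant and $\chi_n$ is supported at frequencies $\asymp U$. The Besov condition then gives $\|f_X*k_n\|_1\lesssim U^{-\beta_x}$. In both cases, $\inf_h\|\hat f_X-f_X\|_r\ge cU^{-\alpha}$ with probability tending to one. $\square$

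### A.6. Proof of Proposition 1

Before projection onto the disc, the regularized estimator equals
$$\hat\varphi_X(u)\exp\Big\{-\int_0^u(1-|S_n|)_+\frac{\hat A}{\hat B}\Big\}.$$
The integrand is supported within distance $O_p(n^{-1/2})$ of $z$. Substitute $v=z+n^{-1/2}y$, so that $S_n(v)=g(v)\{y+w_n(v)\}$. Since $A(z)=g(z)$, (5) and the $C^{1/2}$ bounds show that the exponent is
$$-\int_{\mathbb R}\frac{(1-|g(z)||y+w_{n,z}|)_+}{y+w_{n,z}}dy+o_p(1).$$
After shifting $y$ by $\operatorname{Re}w_{n,z}$, the real part of the integral vanishes by symmetry. The exponent therefore converges in law to $\mathrm i\Theta$.

By Theorem 2, $\hat\varphi_X(u)$ is $\sqrt n$-consistent. The projection is continuous and fixes $\varphi_X(u)e^{\mathrm i\Theta}$, which gives the stated limit. Finally, $\int|\nu|(y^2+\nu^2)^{-1}dy=\pi$. Hence $0<|\Theta|<\pi$ whenever $0<|\nu|<1/|g(z)|$, and this event has positive probability. $\square$
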